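# Lagrangian Relaxations of the Semimetric Polytope with Polynomial-Size Flow Subproblems Need Almost $n^3$ Multipliers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n\ge 4$ nodes, and consider the triangle inequalities

$$\left.\begin{aligned}x_{ij}+x_{ik}+x_{jk}&\le 2\\ x_{ij}-x_{ik}-x_{jk}&\le 0\end{aligned}\right\}\quad\text{for all distinct } i,j,k\in V. \tag{1}$$

They define the *semimetric polytope* $\mathcal M(G)$. Those whose triangle contains a fixed node $r$ define the *rooted semimetric polytope* $\mathcal M^r(G)$. Maximizing a weight function over either polytope bounds the weight of a maximum cut from above. We call the two values the *semimetric bound* and the *rooted bound*; the latter is also known as the roof dual [7]. This paper asks how many Lagrangian multipliers are needed to reach the semimetric bound when the subproblem has to be a flow problem.

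The question has two sources.

1. Frangioni, Lodi and Rinaldi [6] optimize over $\mathcal M^r(G)$ with one minimum cost flow, and over $\mathcal M(G)$ by dualizing the remaining inequalities. They observe that their subproblem handles only $O(n^2)$ of the $\Theta(n^3)$ dual variables, and they ask whether a reformulation would give a better Lagrangian approach. Conceivably, a much larger network with well chosen auxiliary variables could leave only $O(n^2)$ constraints to dualize.
2. Fiorini and Pashkovich [4] prove exponential lower bounds for formulations based on uncapacitated flows. They ask for lower bounds in the capacitated case and, more broadly, for separations between modeling tools. The number of side constraints that must be added to a flow model measures such a separation.

General lower bounds for linear relaxations of max-cut [1, 9] count all the inequalities of a formulation. They say nothing about our question, since the subproblem may be far larger than (1). The same holds for the cubic bound of Pokutta [12] on symmetric approximations of the spanning tree polytope, which also rests on triangles. Kolmogorov [8] shows that the roof dual is the best bisubmodular relaxation of a quadratic function, but there the variables of the relaxation are prescribed.

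We allow the subproblem to consist of any totally unimodular system and any number of rooted semimetric polytopes, with $N\ge n$ inequalities in all. The $K$ dualized constraints are arbitrary. The weights must enter the objective linearly, and the formulation may depend on them only through their signs. In this model we prove that coming within any fixed factor below $3/2$ of the semimetric bound requires

$$K+n^2\ \ge\ n^3/(\log N)^{O(1)} .$$

Conversely, for $n^4\le N\le 2^n$ and large $n$, the semimetric bound can be reached with $O(n^3/\log N)$ multipliers. Thus, for subproblems of polynomial size, the number of multipliers in [6] can be reduced by a logarithmic factor, and by no more than a polylogarithmic one. The lower bound follows from a stronger statement: with fewer multipliers, the formulation is essentially no better than the rooted bound on almost every copy of any given small instance.

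Placing a small instance at random and estimating Fourier coefficients of the slacks is an idea of Chan, Lee, Raghavendra and Steurer [1]. The new step is a correction theorem, stated in Section 2, which disposes of the inequalities of the subproblem at a cost polylogarithmic in their number. Its proof uses results of Thorup and Zwick [15], Räcke [13] and Seymour [14]. Section 3 derives the bounds on $K$.

## 2 Correcting a Point of the Subproblem

If $G'$ is any graph with a node $r$ adjacent to all the others, $\mathcal M^r(G')$ is defined by the inequalities (1) for the triangles through $r$ and by the bounds $0\le x_{ri}\le 1$.

**Definition 1.** *A polyhedron is of* flow type *if it has the form $\{z\mid Az\le b\}\times\mathcal M^r(G')$, with $A$ totally unimodular and $b$ real. Either factor may be absent. Its* size *is its number of inequalities.*

This class contains the feasible sets of capacitated minimum cost flow problems and of their duals. It is closed under products, since roots can be identified. Write $\sigma(w)$ for the vector of slacks at a point $w$, feasible or not. The *slack space* is the linear space of all differences $\sigma(w)-\sigma(w')$.

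In Section 3 we shall have several random displacements of a feasible point, any two of which are compatible. Their sum may be infeasible, and we want to repair it while hardly touching any given slack.

Let $L$ be a subspace of a real coordinate space, and let $Z\subseteq L$ be compact, convex and symmetric about $0$. For a linear functional $\ell$ put $\|\ell\|=\max_Z\ell$. A coordinate $a$ is also regarded as a functional. We shall use Auerbach's lemma: if $Z$ spans a space of dimension $p$, there are $\zeta_1,\dots,\zeta_p\in Z$ and functionals $\ell_1,\dots,\ell_p$ of norm 1 such that $g=\sum_i\ell_i(g)\zeta_i$ on that space.

**Definition 2.** *Let $I\neq\emptyset$ and $I'$ be disjoint index sets with $k$ elements in all. Random vectors $g^e\in Z$, $e\in I\cup I'$, on a finite probability space form a* $\gamma$-spread family *if every linear functional $\ell$ satisfies*

$$\begin{aligned}
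\mathbb E\,\ell(g^e)^2&\le\gamma^2\|\ell\|^2 &&\text{for } e\in I,\\
\mathbb E\,[\ell(g^f)^2\mid g^e]&\le\gamma\,\|\ell\|^2 &&\text{for distinct } e,f\in I,\\
\mathbb E\,\ell(g^f)^2&\le\gamma^3\|\ell\|^2 &&\text{for } f\in I'.
\end{aligned} \tag{2}$$

A linear image of such a family is $\gamma$-spread with respect to the image of $Z$.

Fix any set $\Lambda\subseteq\{0,\pm1\}^{I\cup I'}$ that contains $0$, the unit vector of each $e\in I$, and, for all distinct $e,f\in I$, a vector with $\lambda_e=\lambda_f=1$. Put

$$g^\lambda=\sum_f\lambda_fg^f,\qquad Y_\theta=\operatorname{conv}\{g^\lambda\mid\lambda\in\Lambda\}+\theta Z,\qquad g^*=\sum_{e\in I}g^e .$$

By $\operatorname{box}(Y)$ we denote the smallest product of intervals containing $Y$.

**Definition 3.** *A* $\theta$-correction *is a random vector $\xi\in L$ such that $g^*+\xi\in\operatorname{box}(Y_\theta)$ always holds. Its* cost *is the least $\beta$ with $\mathbb E\,\xi_a^2\le\beta\|a\|^2$ for every coordinate $a$.*

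For $\theta\le1$, the box condition implies

$$|\xi_a|\le 3k\|a\|. \tag{3}$$

**Theorem 1.** *Let $L$ be the slack space of a flow-type polyhedron of size at most $N$, where $N\ge4$, and let $0<\theta\le1$. Every $\gamma$-spread family of $k$ vectors in $L$ has a $\theta$-correction of cost at most $(k\log N/\theta)^{O(1)}\gamma^3$.*

Here $\log$ is to base 2 and the exponent is absolute. In the proof, $\lesssim$ hides a factor $(k\log N/\theta)^{O(1)}$.

A *test* is a function $t(g)=\sum_i|\ell_i(g)|$, and its weight is $\|t\|=\sum_i\|\ell_i\|$. By Minkowski's inequality, (2) also holds for tests. Given a threshold $0<\eta\le1$, an index $e$ is *loud* for $t$ if $t(g^e)>\eta\|t\|$. The test is *calm* if no index of $I'$ and at most one index of $I$ is loud. For distinct $e,f\in I$, Markov's inequality gives

$$\Pr[e\text{ loud}]\le\frac{\gamma^2}{\eta^2},\qquad \Pr[f\text{ loud}\mid g^e]\le\frac{\gamma}{\eta^2},\qquad \Pr[t\text{ not calm}]\le\frac{k^2\gamma^3}{\eta^4}. \tag{4}$$

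The *normalized test* of $\ell_1,\dots,\ell_p$ is $\sum_i|\ell_i|/\|\ell_i\|$, where functionals of norm zero are omitted. If it is calm, there is an $e\in I$ such that

$$|\ell_i(g^f)|\le p\eta\|\ell_i\|\quad\text{for all } i \text{ and all } f\ne e. \tag{5}$$

We start with the space of *tensions* of a directed graph, i.e., of the vectors of potential differences along its arcs.

**Lemma 1.** *In the tension space of a graph with at most $N$ arcs, every $\gamma$-spread family has a $\theta$-correction with $\Pr[\xi_a\ne0]\lesssim\gamma^3$ for all $a$. By (3), its cost is $\lesssim\gamma^3$.*

*Proof.* Identify tensions with potentials that vanish at one fixed node of each component, and discard isolated nodes. Let $d(u,v)$ be the norm of the functional $g\mapsto g(v)-g(u)$; this is a semimetric. By [15], there are node sets $W(u)$ of size at most $h=O(\log^2N)$ such that any two nodes $u,v$ have a node $w\in W(u)\cap W(v)$ with
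$$d(u,w)+d(w,v)\le\kappa\, d(u,v),\qquad \kappa=O(\log N).$$
Set $\eta=\theta/(2kh\kappa)$. Call $u$ calm if the normalized test of the functionals $g(u)-g(w)$, $w\in W(u)$, is calm, and in that case let $e(u)$ be the index in (5).

Put $b(u,v)=\max\{y(v)-y(u)\mid y\in Y_\theta\}$. This function satisfies the directed triangle inequality. If $u$ and $v$ are calm, passing through their common node $w$ gives
$$|g^f(v)-g^f(u)|\le h\kappa\eta\, d(u,v)\quad\text{for } f\notin\{e(u),e(v)\}.$$
Choose $\lambda\in\Lambda$ with $\lambda_{e(u)}=\lambda_{e(v)}=1$. Then
$$g^*(v)-g^*(u)\le g^\lambda(v)-g^\lambda(u)+\theta\, d(u,v)\le b(u,v).$$

Now take McShane's extension $p(v)=\min\{g^*(u)+b(u,v)\mid u\text{ calm}\}$, or $p=0$ if no node is calm. It agrees with $g^*$ at calm nodes and satisfies $p(v)-p(u)\le b(u,v)$ for all $u,v$. Hence $\xi=p-g^*$ is a $\theta$-correction that vanishes on every arc with two calm ends, and (4) applies. ∎

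**Lemma 2.** *Theorem 1 holds for $\mathcal M^r(G')$.*

*Proof.* Parametrize the slack space by $x$, and write $x_i=x_{ri}$. Up to sign, the coordinates are the $x_i$ and, for each edge $ij$ missing $r$, the four functionals $x_{ij}\pm x_i\pm x_j$.

We double the nodes, as in [6]. Map $x$ to the potential with values $0$, $x_i$, $-x_i$ at nodes $0$, $i$, $i'$, and apply Lemma 1 to the complete graph on these nodes. Let $p$ be a potential of the resulting correction and put $\xi_i=(p(i)-p(i'))/2$. Then $\Pr[\xi_i\ne0]\lesssim\gamma^3$. Each functional $\ell$ of the form $\pm x_i$ or $\pm x_i\pm x_j$ is the tension of two mirror arcs, and $\ell(\xi)$ is the mean of their corrections. Therefore
$$\ell(g^*+\xi)\in\ell(Y_\theta). \tag{6}$$

It remains to choose $\xi_{ij}$ so that (6) holds for the four functionals of the edge $ij$. If $\xi_i=\xi_j=0$ and their normalized test is calm for $\eta=\theta/(4k)$, then $\xi_{ij}=0$ works by (5). This fails to be the case with probability $\lesssim\gamma^3$.

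In the remaining case, each of the four conditions confines $\xi_{ij}$ to an interval. For two of the functionals, $\ell$ and $\ell'$, the difference $\ell-\ell'$ is twice a functional for which (6) is already known. So some $y\in Y_\theta$ gives $\ell-\ell'$ the same value as $g^*+\xi$ does. Choosing $\xi_{ij}$ to match $\ell(y)$ then also matches $\ell'(y)$. The four intervals thus meet pairwise, and so they have a common point. The cost is bounded by (3). ∎

The two factors in Definition 1 can be corrected separately. The totally unimodular factor is treated in the Appendix, which completes the proof of Theorem 1.

## 3 Counting the Multipliers

**Definition 4.** *A* Lagrangian bound *of size $N$ with $K$ multipliers is a function $F:\mathbb R^E\to\mathbb R$ that is never below the maximum cut weight and that, on each closed orthant, has the form*

$$F(c)=\max\{c\cdot\pi(z)\mid z\in P,\ Bz\le d\}. \tag{7}$$

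*Here $P$ is of flow type and has size at most $N$, the map $\pi$ is affine, and $B$ has at most $K$ rows. All data are real and may depend on the orthant.*

By duality, (7) equals
$$\min_{y\ge0}\ \max_{z\in P}\ \{c\cdot\pi(z)+y\cdot(d-Bz)\}.$$
The definition covers both Lagrangian duals of [6], as well as Lagrangian decomposition into rooted polytopes. We always assume $N\ge n$.

Let $c$ be a weight function on the complete graph with nodes $0,\dots,m$, where $1\le m<n$, and let $\operatorname{rb}(c)$ be its rooted bound with root $0$. Fix $V_0=\{r\}$ and disjoint sets $V_1,\dots,V_m\subseteq V\setminus\{r\}$ of size $q=\lfloor (n-1)/m\rfloor\ge n/(2m)$. A random *placement* $v$ picks $v_i\in V_i$ uniformly and independently. The copy $c^v$ has weight $c_{ij}$ on $v_iv_j$ and weight zero elsewhere. Its rooted bound with root $r$ is $\operatorname{rb}(c)$.

**Theorem 2.** *There is an absolute constant $\alpha$ such that, for every Lagrangian bound $F$ of size $N\ge n$ with $K$ multipliers, every $c$ as above, and $0<\varepsilon\le1$,*

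$$\Pr\big[F(c^v)<\operatorname{rb}(c)-\varepsilon\|c\|_1\big]\ \le\ \Big(\frac{m\log N}{\varepsilon}\Big)^{\alpha}\,\frac{K+n^2}{n^3}.$$

*Proof.* We may assume $K\le n^3$ and $\varepsilon\ge2/n$, since otherwise the right-hand side exceeds 1 for large $\alpha$.

*Lifting the cuts.* All copies $c^v$ lie in one closed orthant, with signs $\varsigma\in\{\pm1\}^E$. For the data (7) of this orthant, consider the polyhedron of all $x\in\mathbb R^E$ for which some $z\in P$ satisfies
$$Bz\le d,\qquad \varsigma_{ij}x_{ij}\le\varsigma_{ij}\pi_{ij}(z)\quad(ij\in E). \tag{8}$$
It contains every cut vector. Otherwise a separating weight function would lie in the orthant, and $F$ would be below the weight of that cut. Let $Q$ be its intersection with $[0,1]^E$, and put $F'(c')=\max_{x\in Q}c'\cdot x$. Since $F'\le F$ on the orthant, it suffices to prove the theorem for $F'$.

Introduce slack variables to turn (8) into $K+|E|$ equations. Then $Q$ is the projection onto $x$ of the solutions $w$ of these equations in
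$$\tilde P=P\times[0,1]^E\times\mathbb R_+^{K+|E|}.$$
The polyhedron $\tilde P$ is of flow type and has size $N'=N^{O(1)}$. Let $\sigma$ be its slack map and $L$ its slack space.

*Building a spread family.* By [6, Theorem 2], $\operatorname{rb}(c)=c\cdot\psi$ for the vector $\psi$ of a semicut. That is, there are a partition $S,T,U$ of $\{0,\dots,m\}$ with $0\in S$, and a set $H$ of edges inside $U$, such that $\psi$ is 1 on $H$ and between $S$ and $T$, is $1/2$ on the edges leaving $U$, and is 0 elsewhere. If $|U|\le1$, then $\psi$ is an average of cuts and there is nothing to prove.

Choose $s\in\{\pm1\}^V$ equal to $1$ on $V_i$ for $i\in S$, equal to $-1$ on $V_i$ for $i\in T$, and uniformly at random elsewhere. Let $w(s)\in\tilde P$ solve the equations and have as its $x$-part the cut defined by $s$. Put
$$\bar w=\mathbb E_s w(s),\qquad \bar\sigma=\sigma(\bar w),\qquad u(s)=\sigma(w(s))-\bar\sigma,$$
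and let $Z=\{\mathbb E_s[\phi(s)u(s)]\mid |\phi|\le1\}$. Then $\|\ell\|=\mathbb E_s|\ell(u(s))|$. In particular $\|a\|\le2\bar\sigma_a$ for every coordinate $a$.

Take Auerbach functionals $\ell_i$ for $Z$, and let $M=n^3N'$. The event $\sum_i|\ell_i(u(s))|>M$ has probability at most $n^{-3}$. On this event replace $w(s)$ by $\bar w$, and hence $u(s)$ by $0$. Call the results $w'(s)$ and $u'(s)$. Every functional $\ell$ now satisfies
$$\mathbb E_s|\ell(u'(s))|\le\|\ell\|,\qquad |\ell(u'(s))|\le M\|\ell\|.$$

Let $I$ and $I'$ consist of the subsets of $U$ of size two and four, respectively. Put $\chi_e(s)=\pm\prod_{i\in e}s_{v_i}$, with the minus sign exactly when $e\in H$, and define
$$g^e=\mathbb E_s[\chi_e(s)\,u'(s)]\in Z .$$
These $k\le m^4$ vectors are random through the placement $v$.

The hypercontractive inequality [11, Chapter 9] states that $\sum_X(p-1)^{|X|}\hat\phi(X)^2\le\|\phi\|_p^2$ for a function $\phi$ of uniform signs and $1\le p\le2$. If $\mathbb E|\phi|\le1$ and $|\phi|\le M$, the choice $p=1+1/\ln M$ gives
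$$\sum_{|X|=j}\hat\phi(X)^2\le 8(\ln M)^j. \tag{9}$$
Let $\gamma=8(\ln M)/q=O(m\log N/n)$. We check (2), which is trivial if $\gamma\ge1$ or $\|\ell\|=0$. Its first and third lines follow from (9) for $\phi=\ell(u')/\|\ell\|$, with $j=2$ and $j=4$. For the second line, write $f=\{i,i'\}$ with $i'\notin e$, fix the whole placement except $v_{i'}$, and apply (9) with $j=1$ to $s_{v_i}\phi$. So the family is $\gamma$-spread.

For distinct $e,f\in I$ we have $\chi_e\chi_f=\pm\chi_{e\triangle f}$. Hence the probability densities $1$, $1+\chi_e$ and $(1+\chi_e)(1+\chi_f)$ all have the form $1+\sum\lambda_{e'}\chi_{e'}$. Let $\Lambda$ consist of their coefficient vectors, and let $\sigma^0=\mathbb E_s\sigma(w'(s))$. Averaging slacks against these densities shows that $\sigma^0+g^\lambda\ge0$ for $\lambda\in\Lambda$. Theorem 1, with $\theta=\varepsilon/6$, therefore gives a correction $\xi$ such that
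$$\sigma^0+g^*+\xi\ge-2\theta\bar\sigma,\qquad \mathbb E\,\xi_a^2\le4\beta\bar\sigma_a^2,\qquad \beta=\frac{(m\log N/\varepsilon)^{O(1)}}{n^3}. \tag{10}$$

*Restoring the dualized constraints.* Consider the points
$$w^v=\mathbb E_s\Big[\Big(1+\sum_{e\in I}\chi_e(s)\Big)w'(s)\Big],\qquad w^*=\frac{w^v+3\theta\bar w}{1+3\theta}.$$
Both solve the equations, being affine combinations of solutions, and $\sigma(w^v)=\sigma^0+g^*$. If $w'(s)$ were replaced by $w(s)$, orthogonality of the characters would give $x_{v_iv_j}=\psi_{ij}$ at $w^v$. The truncation changes this value by at most $m^2n^{-3}\le1/n$. At $w^*$ we thus have $|x_{v_iv_j}-\psi_{ij}|\le\varepsilon$.

Let $L_1\subseteq L$ consist of the slack changes along directions that preserve both the equations and $x$. Its codimension in $L$ is at most $K+2|E|\le K+n^2$. Call $v$ *good* if $\sigma(w^*)+L_1$ contains a nonnegative vector. For such $v$ the $x$-part of $w^*$ lies in $Q$, so $F'(c^v)\ge\operatorname{rb}(c)-\varepsilon\|c\|_1$.

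If $v$ is not good, Farkas' lemma gives $y\ge0$, orthogonal to $L_1$, with $y\cdot(\sigma^0+g^*+3\theta\bar\sigma)<0$. Consider the function $\Xi_y(v')=y\cdot\xi(v')$ on all placements $v'$. By (10) and Minkowski's inequality,
$$\Xi_y(v)>\theta\,y\cdot\bar\sigma,\qquad (\mathbb E\,\Xi_y^2)^{1/2}\le2\sqrt\beta\;y\cdot\bar\sigma .$$
Together these force $y\cdot\bar\sigma>0$.

As $y$ ranges over all vectors orthogonal to $L_1$, the functions $\Xi_y$ form a space of dimension at most $K+n^2$. Let $\Xi^1,\Xi^2,\dots$ be an orthonormal basis of it. By Cauchy–Schwarz, every placement that is not good satisfies $\sum_i\Xi^i(v)^2\ge\theta^2/(4\beta)$. The mean of this sum is the dimension. Such placements therefore have probability at most $4\beta(K+n^2)/\theta^2$. ∎

A triangle of unit weights that avoids the root has rooted bound 3 and semimetric bound 2. Theorem 2, with $m=3$ and $\varepsilon/4$ in place of $\varepsilon$, gives the following.

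**Corollary 1.** *Let $0<\varepsilon\le1$. If a Lagrangian bound of size $N\ge n$ with $K$ multipliers is at most $3-\varepsilon$ on every triangle of unit weights, then*
$$K+n^2\ge n^3(\varepsilon/\log N)^{O(1)}.$$
*In particular, for fixed $\varepsilon$, size $2^{n^{o(1)}}$ requires $n^{3-o(1)}$ multipliers.*

The corollary applies to every Lagrangian bound that stays within a fixed factor below $3/2$ of the semimetric bound on nonnegative weights. The factor $3/2$ itself is achieved by the total weight, because the constant vector $2/3$ satisfies (1).

Two questions remain:

- The root in [6] is chosen by a heuristic. Does it help to choose the formulation after seeing the weights?
- Is the logarithmic loss in Corollary 1 necessary?

The first freedom makes no essential difference, even with $2^{n^{o(1)}}$ formulations to choose from.

**Theorem 3.** *There is an absolute constant $\alpha'$ with the following property. Let $F_1,\dots,F_J$ be Lagrangian bounds of size $N\ge n$ with $K$ multipliers each, let $0<\varepsilon\le1$, and suppose that $K+n^2\le n^3(\varepsilon/\log(JN))^{\alpha'}$. Then, for some $t\ge1$, there are $t$ disjoint triangles of unit weights on whose union every $F_j$ is at least $(3-\varepsilon)t$. The semimetric bound of this instance is $2t$.*

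*Proof.* Let $t=\lfloor24\varepsilon^{-2}\ln J\rfloor+1$, and let $c$ consist of $t$ disjoint triangles on the nodes $1,\dots,3t$. For large $\alpha'$ the hypothesis gives $3t<n$. It also makes the probability in Theorem 2, with accuracy $\varepsilon/12$, at most $\varepsilon/12$. The nonnegative functions $F'_j\le F_j$ from the proof of that theorem thus satisfy $\mathbb E F'_j(c^v)\ge(3-\varepsilon/2)t$.

Since $Q\subseteq[0,1]^E$, moving one node changes $F'_j(c^v)$ by at most 2. The bounded differences inequality [10] gives
$$\Pr[F'_j(c^v)<(3-\varepsilon)t]\le\exp(-\varepsilon^2t/24)<1/J,$$
so one placement works for all $j$. ∎

Some logarithmic loss is necessary.

**Theorem 4.** *For every integer $1\le p\le n/3$ there is a Lagrangian bound of size $O(8^pn^3)$ with $O(n^3/p)$ multipliers that never exceeds the semimetric bound.*

*Proof.* Split $V$ into $\lceil n/p\rceil$ groups of at most $p$ nodes. For each union $W$ of three groups, take the simplex of probability distributions on the cuts of $W$. Let $P$ be the product of these simplices and the cube of vectors $x\in[0,1]^E$, and let $\pi$ return $x$.

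For each $W$ and each edge $ij$ inside it, dualize the two inequalities stating that $x_{ij}$ is the probability that $ij$ is cut. There are $O((n/p)^3p^2)$ of them. Every cut is feasible. Every feasible $x$ satisfies (1), because each triangle lies in some $W$. ∎

Take $p=\lfloor(\log N)/15\rfloor$. For a small absolute $c_0>0$, large $n$, and $n^4\le N\le2^{n^{c_0}}$, we conclude that the least number of multipliers with which a Lagrangian bound of size $N$ reaches the semimetric bound is
$$n^3/(\log N)^{\Theta(1)}.$$
We have not determined the exponent of the logarithm.

These results count the constraints available for dualization in a formulation for the complete graph. They are not bounds on running time. They do not exclude generating those constraints as needed, as in [6], or tailoring a formulation to a given sparse graph.

## Appendix

We prove Theorem 1 for totally unimodular systems. We first treat circulations, and then combine this case with Lemma 1 along Seymour's decomposition.

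**Lemma 3.** *In the circulation space of a directed graph with at most $N$ arcs, every $\gamma$-spread family has a $\theta$-correction of cost $\lesssim\gamma^3$.*

*Proof.* Give each arc $a$ the capacity $\|a\|$. Delete the arcs of capacity zero, treat each component separately, and subdivide every arc once. For a node set $C$, let $\delta(C)$ be the set of arcs with exactly one end in $C$, and let $\operatorname{cap}(C)$ be their total capacity. Flows may take either sign.

Räcke's decomposition [13] (see also [2, Section 2.1]) provides a laminar family of *clusters* and flows $\varphi^C$ with the following properties:

- All singletons are clusters, and each node lies in at most $h=O(\log N)$ clusters.
- For every node vector $b$ of sum zero, the flow $\mathcal R(b)=\sum_Cb(C)\varphi^C$ has divergence $b$.
- For every arc $a$, $\sum_C\operatorname{cap}(C)|\varphi^C_a|\le\kappa\|a\|$, where $\kappa=O(\log^3N)$.

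Associate with $C$ the test $\sum_{a\in\delta(C)}|g_a|$, and set $\eta=\theta/(k(1+\kappa))$.

Fix $e\in I$. The *regions* of $e$ are the maximal clusters for which $e$ is loud. They are disjoint and determined by $g^e$. An arc is a *border arc* if it lies in $\delta(R)$ for some region $R$. A region is *spoiled* if it is contained in a cluster for which another index of $I$ is loud.

Decompose $g^e$ into flows around cycles that agree with $g^e$ in sign, by a rule depending only on $g^e$. For a node $u$ of such a cycle, let $\nu(u)$ be the least number of border arcs on a path along the cycle, in either direction, from $u$ to a spoiled region. Put $\nu(u)=\infty$ if there is no such path. Multiply the flow of the cycle on each arc $uv$ by $\min\{1,\eta\nu(u),\eta\nu(v)\}$, and let $\tilde g^e$ be the sum of the resulting flows. It has three properties.

(i) *The value $\tilde g^e_a$ lies between $0$ and $g^e_a$, and it is zero if $a$ has an end in a spoiled region.* This is immediate.

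(ii) *Every cluster satisfies $|(\operatorname{div}\tilde g^e)(C)|\le\eta\operatorname{cap}(C)$.* If $e$ is not loud for $C$, this follows from (i). Otherwise $C$ lies in a region $R$. The factor on an arc $uv$ differs from $\min\{1,\eta\nu(u)\}$ by at most $\eta$, and it differs only if $uv$ is a border arc. So the divergence at $u$ is, in absolute value, at most $\eta$ times the capacity of the border arcs at $u$. A border arc with an end in $C$ has its other end outside $R$, and hence belongs to $\delta(C)$. Summing over $u\in C$ proves the claim.

(iii) *We have $\mathbb E(\tilde g^e_a-g^e_a)^2\le\beta_0\|a\|^2$, where $\beta_0=4hk\gamma^3/\eta^3$.* Condition on $g^e$. The factor of a given cycle on $a$ is below 1 only if one of at most $2\lceil1/\eta\rceil\le4/\eta$ specified regions is spoiled. By (4), each region is spoiled with probability at most $hk\gamma/\eta^2$. Using (i), we get
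$$\mathbb E[(\tilde g^e_a-g^e_a)^2\mid g^e]\le|g^e_a|\;\mathbb E[|\tilde g^e_a-g^e_a|\mid g^e]\le 4hk\gamma\eta^{-3}(g^e_a)^2,$$
and (2) gives the claim.

Define the circulation
$$\xi=\sum_{e\in I}\big(\tilde g^e-g^e-\mathcal R(\operatorname{div}\tilde g^e)\big).$$
Let $a$ be an arc and $u$ its subdivision node. If $|g^e_a|>\eta\|a\|$, then $e$ is loud for $\{u\}$, so $u$ lies in a region of $e$. If this happens for two indices, one of the two regions is contained in the other and is spoiled. By (i), at most one index therefore has $|\tilde g^e_a|>\eta\|a\|$.

By (ii), each routing term contributes at most $\kappa\eta\|a\|$ on $a$. Hence $(g^*+\xi)_a$ is within $\theta\|a\|$ of the interval between $0$ and some $g^e_a$, and $\xi$ is a $\theta$-correction.

Finally, $(\operatorname{div}\tilde g^e)(C)$ is a signed sum of the values $\tilde g^e_a-g^e_a$ over $\delta(C)$. By (iii) and Minkowski's inequality, its $L^2$ norm is at most $\sqrt{\beta_0}\operatorname{cap}(C)$. The $L^2$ norm of $\xi_a$ is thus at most $k(1+\kappa)\sqrt{\beta_0}\,\|a\|$. ∎

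The slack space of a totally unimodular system is *regular*, meaning that its nonzero vectors of minimal support are multiples of $\{0,\pm1\}$-vectors. Its matroid is that of its coordinate functionals. We use the following standard facts [16, 17].

- Every vector of a regular space is a nonnegative combination of $\{0,\pm1\}$-vectors of the space that *conform* to it, i.e., whose nonzero entries have its signs.
- The binary cocycle space of the matroid consists of the integer vectors of the space reduced modulo 2. Each cocycle is the support of a $\{0,\pm1\}$-vector of the space.
- Coordinate projections of regular spaces are regular. Two regular spaces with the same matroid differ only by signs of coordinates.

**Lemma 4.** *Let $L$ be regular with at most $N$ coordinates. There is a tree whose nodes $\tau$ carry regular spaces $L_\tau\subseteq\mathbb R^{X_\tau}$, of total size $N^{O(1)}$, such that:*

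*(a) each $L_\tau$ is a tension space, a circulation space, or has at most ten distinct coordinates up to sign;*

*(b) only adjacent nodes share coordinates, and they share none, one, or three whose sum vanishes on both spaces;*

*(c) for every subtree $\mathcal S$, the space $L_{\mathcal S}$ of vectors on $X_{\mathcal S}=\bigcup_{\tau\in\mathcal S}X_\tau$ whose restrictions lie in the spaces $L_\tau$ is regular;*

*(d) up to signs, $L$ is a coordinate projection of the space of the whole tree.*

*Proof.* We use Seymour's theorem [14] in the tree form of Dinitz and Kortsarz [3], as stated in [5, Theorem 2]. It gives a tree of polynomial total size whose nodes are graphic matroids, cographic matroids, or matroids obtained from $R_{10}$ by deletions and parallel extensions. Only adjacent pieces intersect, and they do so in one element or in a three-element circuit of both. The cycles of the matroid of $L$ are the sums modulo 2 of cycles of the pieces that contain no shared element after summation.

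Represent each piece by a regular space. The shared sets within a piece are disjoint, so we can choose signs that make every shared triple sum to zero. This gives (a) and (b).

For (c), take a nonzero $g\in L_{\mathcal S}$ and decompose each restriction into conforming $\{0,\pm1\}$-vectors. The nonzero patterns that these vectors show on a shared set are determined by $g$. For example, if $g$ equals $(p+q,-p,-q)$ there, with $p,q>0$, the patterns are exactly $(1,-1,0)$ and $(1,0,-1)$. Start from a nonzero term in one piece and extend it along the tree by matching terms, using zero beyond a zero pattern. The result is a nonzero $\{0,\pm1\}$-vector of $L_{\mathcal S}$ supported within the support of $g$. Hence $L_{\mathcal S}$ is regular.

For (d), take binary cocycles of the pieces that agree on the shared sets, and lift each to a $\{0,\pm1\}$-vector. Adjacent lifts agree on their shared set up to an overall sign, which can be adjusted along the tree. So the cocycle space of the whole tree consists exactly of such compatible cocycles. Its orthogonal complement is the sum of the cycle spaces of the pieces. Dropping the shared coordinates therefore gives a regular space with the matroid of $L$. ∎

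**Lemma 5.** *Let $L$ be regular and let $Y\subseteq L$ be nonempty and compact. Let $\Delta$ consist of at most one coordinate, or of three whose sum vanishes on $L$. Every $x\in\operatorname{box}(Y)|_\Delta$, with sum zero in the latter case, extends to a vector of $L\cap\operatorname{box}(Y)$.*

*Proof.* The projection of the polytope $L\cap\operatorname{box}(Y)$ to $\Delta$ has bounding box $\operatorname{box}(Y)|_\Delta$. This settles the case $|\Delta|\le1$. The edges of the polytope are parallel to vectors of $L$ of minimal support. For $|\Delta|=3$, each edge of the projection is thus parallel to a permutation of $(1,-1,0)$, and has one constant coordinate. The projection, whether a point, a segment or a polygon, is therefore the intersection of its bounding box with the plane of sum zero. ∎

*Proof of Theorem 1.* By Lemma 2 we may assume that $L$ is regular. Lift the family and $Z$ linearly to the space of the whole tree in Lemma 4. It suffices to find a correction there.

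On each single piece, every $\gamma$-spread family has a $\theta$-correction of cost $\lesssim\gamma^3$. For tension and circulation spaces this is Lemma 1 or Lemma 3. For the third kind, take the normalized test of the distinct coordinates, with $\eta=\theta/(10k)$. Put $\xi=0$ if it is calm and $\xi=-g^*$ otherwise, and use (3)–(5).

*The recursion.* Split the tree repeatedly by removing a centroid, i.e., a node whose removal leaves components of at most half the size. Any chain of the resulting subtrees has at most $D=O(\log N)$ members. For such a subtree $\mathcal S$, let $\partial\mathcal S$ be the set of coordinates it shares with the rest of the tree. Then $|\partial\mathcal S|\le3D$. Set
$$\omega=\frac{\theta}{3D},\qquad \eta=\frac{\omega}{3Dk},\qquad \theta_0=\frac{\omega}{4D}.$$

Apply Auerbach's lemma to the restriction of $Z$ to $\partial\mathcal S$, and lift its vectors $\zeta_i$ to $Z$. Define
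$$t_{\mathcal S}(g)=\sum_i|\ell_i(g)|,\qquad \Pi g=g-\sum_i\ell_i(g)\zeta_i ,$$
where $\Pi$ depends on $\mathcal S$. The set $Z'=\Pi Z$ is contained in $4DZ$, and its vectors vanish on $\partial\mathcal S$. Moreover,
$$g-\Pi g\in\omega Z \tag{11}$$
whenever $g$ is a $\{0,\pm1\}$-combination of vectors $g^f$ whose indices are not loud for $t_{\mathcal S}$. Primes will refer to the $\gamma$-spread family $(\Pi g^f)$ and to $Z'$.

Let $\tau$ be the centroid of $\mathcal S$. Let $\mu$ be a $\theta_0$-correction, of cost $\lesssim\gamma^3$, for the restriction of $(\Pi g^f)$ to $X_\tau$. It is defined on the whole probability space.

Whenever $t_{\mathcal S}$ is calm, we construct a vector $\xi^{\mathcal S}\in L_{\mathcal S}$ that vanishes on $\partial\mathcal S$. We work from smaller subtrees to larger ones.

1. If one index $e$ is loud, let $\xi^{\mathcal S}$ be the restriction of $-\Pi(g^*-g^e)$.
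2. If no index is loud, let $\xi^{\mathcal S}=\mu$ on $X_\tau$. For each component $\mathcal S_1$ of $\mathcal S-\tau$, let $\Delta=X_\tau\cap X_{\mathcal S_1}$, and let $\rho\ge0$ be least such that $|\mu_a|\le\rho\|a\|'$ on $\Delta$.
   - (a) If $t_{\mathcal S_1}$ is calm and $\rho\le\theta_0$, use Lemma 5 to extend $\mu|_\Delta$ to a vector $y\in L_{\mathcal S_1}$ in the box of $\rho Z'$. Put $\xi^{\mathcal S}=\xi^{\mathcal S_1}+y$ on $X_{\mathcal S_1}$.
   - (b) Otherwise, use Lemma 5 to extend $\mu|_\Delta$ to a vector $y\in L_{\mathcal S_1}$ in the box of $Y'_{\theta_0}-\Pi g^*$. Put $\xi^{\mathcal S}=y$ on $X_{\mathcal S_1}$.

The definitions agree on $\Delta$, because $\Delta\subseteq\partial\mathcal S_1$. The result vanishes on $\partial\mathcal S$, because $\|a\|'=0$ there and $\partial\mathcal S\cap X_{\mathcal S_1}\subseteq\partial\mathcal S_1$. The whole tree has empty boundary, so its vector $\xi$ is always defined.

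*Accuracy.* In case 1, (11) puts $g^*+\xi^{\mathcal S}$ in the box of $Y_\omega$. In case 2, (11) gives $Y'_{\theta_0}\subseteq Y_{2\omega}$ and $g^*-\Pi g^*\in\omega Z$. So on $X_\tau$, and in case (b), the vector $g^*+\xi^{\mathcal S}$ lies in the box of $Y_{3\omega}$. Case (a) changes coordinate $a$ of $\xi^{\mathcal S_1}$ by at most $\omega\|a\|$. Since $(D+2)\omega\le\theta$, all these vectors lie in the box of $Y_\theta$. In particular, $\xi$ is a $\theta$-correction.

*Cost.* Put $\xi^{\mathcal S}=0$ when $t_{\mathcal S}$ is not calm, and let
$$U_a=\sum_{e,f\in I,\ e\ne f}\mathbf 1[e\text{ loud for }t_{\mathcal S}]\;|(\Pi g^f)_a| .$$
By (2) and (4), each summand has second moment at most $\gamma^3\eta^{-2}(4D\|a\|)^2$. For $a\in X_\tau$ we have $|\xi^{\mathcal S}_a|\le U_a+|\mu_a|$. Any other coordinate lies in one component $\mathcal S_1$, and by (3)
$$|\xi^{\mathcal S}_a|\le|\xi^{\mathcal S_1}_a|+U_a+4D\rho\|a\|+3k\|a\|\;\mathbf 1[t_{\mathcal S_1}\text{ not calm, or }\rho>\theta_0].$$

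The mean of $\rho^2$ is at most three times the cost of $\mu$. By (4) and Markov's inequality, every term on the right except $|\xi^{\mathcal S_1}_a|$ thus has second moment $\lesssim\gamma^3\|a\|^2$. Adding $L^2$ norms over at most $D$ levels gives $\mathbb E\,\xi_a^2\lesssim\gamma^3\|a\|^2$. ∎
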